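# Sharp small-noise bias exponents for frozen-gain parameter estimation with the mean-field ensemble Kalman filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a physical model during data assimilation is much cheaper when the Kalman gains are frozen at the previous parameter estimate. Sun, Chen and Qiu obtained root-$L$ consistency for such a scheme on segments of length $L$, assuming conditionally unbiased ensemble forecasts. This paper determines its accuracy without that assumption. We take an infinite ensemble, an analytic model, bounded noise of small size $\varepsilon$, and a small parameter set on which the parameter is identifiable. Suppose the model amplifies perturbations at rate $\Lambda$ and the tangent-linear Kalman filter forgets at rate $\rho<1$. From the second segment on, the root mean squared error is $O(\varepsilon/\sqrt L+\varepsilon^\beta)$ for every $\beta$ below

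$$\beta^*=\min\Big\{r,\ 1+\frac{\log(1/\rho)}{\log\Lambda}\Big\},$$

where $r=4$ for symmetric noise and $r=3$ otherwise. The value $\beta=r$ is allowed when $\rho\Lambda^{r-1}<1$. Explicit examples show that $\beta^*$ cannot be increased in the worst case, even with more segments or with gains recomputed at every candidate value. The root-$L$ rate is thus guaranteed up to a critical segment length, which is at most of order $\varepsilon^{-6}$.

**KEYWORDS** Data assimilation, ensemble Kalman filter, frozen gain, lower bound, nonlinear system, parameter estimation

## 1 | INTRODUCTION

Forecast models of the atmosphere and ocean contain coefficients that must be learned from observations. A long record makes the sampling error of these coefficients small, so any systematic error eventually dominates. Its size determines how much data a calibration method can use before its confidence intervals become misleading.

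The ensemble Kalman filter (EnKF) [2, 3] supplies forecasts against which a parameter can be fitted. Least squares methods [4, 5] rerun a whole filter for each candidate value. Sun, Chen and Qiu [1] reduce this cost by cutting the record into segments. On each segment they compute the gains once, at the previous estimate, and reuse them for all candidates. They establish consistency, asymptotic normality at rate $L^{-1/2}$, and optimal weighting from the second segment on. Their Assumption S2 requires the ensemble forecast mean to equal the conditional mean of the state. In nonlinear models this generally fails, because even the infinite-ensemble EnKF differs from the Bayes filter [6].

Related theory addresses other regimes or other targets. For linear systems, Ljung [7] analyzed the effect of ignoring the dependence of the gain on the parameter. Chen, Sanz-Alonso and Willett [8] proved convergence of the EnKF log-likelihood and its gradient in the linear Gaussian case. Ahn and Chan [4] justified least squares with an unscented filter under increasingly dense sampling. For state estimation, there are results on small noise [9], nearly Gaussian problems [10] and long-time accuracy in chaotic models [11]. Bach [12] recently studied what averaged analysis increments reveal about model bias. We know of no earlier result that determines the order of the parameter bias caused by the EnKF in nonlinear models over long records.

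For the class of models described in the abstract, this paper provides:

1. an error bound that is uniform in the length and number of segments, and needs no unbiasedness or mixing assumption;
2. asymptotic normality below a critical segment length, provided the normalized Hessian converges;
3. examples showing that the bias exponents in Table 1 are sharp.

**TABLE 1** Worst-case exponents, with $\gamma=\log(1/\rho)/\log\Lambda$. Where $\gamma$ attains the minimum, the orders are determined up to a factor $\varepsilon^{o(1)}$.

| Case | Bias exponent | Critical segment length |
|---|---|---|
| First segment | $\min(2,1+\gamma)$ | $\varepsilon^{-2\min(1,\gamma)}$ |
| Later segments, general noise | $\min(3,1+\gamma)$ | $\varepsilon^{-2\min(2,\gamma)}$ |
| Later segments, symmetric noise | $\min(4,1+\gamma)$ | $\varepsilon^{-2\min(3,\gamma)}$ |

The main difficulty is that a chaotic trajectory has no expansion in $\varepsilon$ that is uniform in time. We restart the filter from the true state at every past time and expand only the differences between consecutive restarts. This decomposition resembles those used for mixingales [13]. The ratio $\gamma$ is familiar from the regularity of invariant graphs and of generalized synchronization [14, 15].

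Section 2 gives the model and assumptions. Section 3 describes the estimator and states the results. Section 4 works out the examples, and Section 5 discusses the scope of the results. The remaining proofs are in the supplementary material (SM) at the end.

## 2 | PROBLEM SETTING AND BACKGROUND

The state $X_t\in\mathbb R^p$ and observation $Y_t\in\mathbb R^q$ satisfy

$$X_t=\mathcal M_t(X_{t-1},\theta^*)+\varepsilon\eta_t,\qquad Y_t=H_tX_t+\varepsilon e_t,\qquad t\ge1. \tag{1}$$

The true value $\theta^*$ is interior to a compact convex set $\Theta\subset\mathbb R^d$. The state $X_0$ is known; initial uncertainty of order $\varepsilon$ can be placed in $\eta_1$. The filter perturbs its members with artificial errors $\bar\eta_t,\bar e_t$. We write $\mathbb E_{\rm ens}$ for expectation over these, and $\mathcal F_t$ for the $\sigma$-field of the true errors up to time $t$.

Fix constants $C_0\ge1$, $\delta_0>0$, $n_0\in\mathbb N$ and $0<\rho<1\le\Lambda$. Let $\mathcal X\subset\mathbb R^p$ contain $X_0$ and the closed $\delta_0$-ball about $\mathcal M_t(x,\theta^*)$ for all $x\in\mathcal X$ and all $t$. A *path* is a sequence $(x_t)_{t\ge s}$ in $\mathcal X$ with $\|x_t-\mathcal M_t(x_{t-1},\theta^*)\|\le\delta_0$. Along a path, put

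$$A_t=\partial_x\mathcal M_t(x_{t-1},\theta^*),\qquad J_t=\partial_\theta\mathcal M_t(x_{t-1},\theta^*).$$

**(A1)** The vectors $\eta_t,e_t,\bar\eta_t,\bar e_t$, $t\ge1$, are independent, centered and bounded by $C_0$. Both $\eta_t$ and $\bar\eta_t$ have covariance $Q_t$, and both $e_t$ and $\bar e_t$ have covariance $R_t$. Also $\|H_t\|\le C_0$ and $H_tQ_tH_t^\top+R_t\succeq C_0^{-1}I$.

**(A2)** Each $\mathcal M_t$ is holomorphic on the complex $\delta_0$-neighborhood of $\mathcal X\times\{\theta^*\}$, with first derivatives bounded by $C_0$.

**(A3)** Along every path, $\|A_t\cdots A_{u+1}\|\le C_0\Lambda^{t-u}$.

**(A4)** Along every path, run the Kalman recursion for $(A_t,H_t,Q_t,R_t)$ from zero analysis covariance at the initial time $s$. Its forecast covariances are bounded by $C_0$. With its gains $K_t$, the matrices $F_t=(I-K_tH_t)A_t$ satisfy $\|F_t\cdots F_{u+1}\|\le C_0\rho^{t-u}$ for $s\le u\le t$.

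**(A5)** Along every path, for every $a\in\mathbb R^d$, each solution of $v_t=A_tv_{t-1}+J_ta$ on $n_0$ consecutive times satisfies $\sum_t\|H_tv_t\|^2\ge C_0^{-1}\|a\|^2$.

Assumption A1 requires the user to know only the noise covariances. Assumption A3 allows chaotic dynamics. Assumption A5 says that a change of parameter cannot be hidden by a change of state. Partial observation is allowed, and for full observation the conditions are easy to check.

**Lemma 1.** *Assume A1 and A2. If $H_t=I$, $Q_t\succeq cI$ and $J_t^\top J_t\succeq cI$ for some $c>0$, then A3–A5 hold with suitable constants.*

The lemma covers the fully observed Lorenz'96 flow with unknown forcing, bounded nondegenerate model noise and a short observation interval $h$. Indeed, the flow maps a large ball strictly into itself, and $J_t=h\mathbf 1+O(h^2)$ on that ball.

We set $r=4$ if every vector in A1 has the same law as its negative, and $r=3$ otherwise. We put $\gamma=\log(1/\rho)/\log\Lambda$, with $\gamma=\infty$ when $\Lambda=1$.

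## 3 | METHODOLOGY

### 3.1 | Sequential objective function

We work with an infinite ensemble, whose generic member evolves by

$$Z_t^f=\mathcal M_t(Z_{t-1}^a,\theta)+\varepsilon\bar\eta_t,\qquad Z_t^a=Z_t^f+K_t(Y_t-H_tZ_t^f+\varepsilon\bar e_t),\qquad Z_0^a=X_0. \tag{2}$$

The forecast formula displayed in [1] has no term $\varepsilon\bar\eta_t$. We include it because otherwise the ensemble covariance omits $Q_t$, even in a linear model.

Let $\mathcal T_k=\{(k-1)L+1,\dots,kL\}$ and fix $\hat\theta^{(0)}\in\Theta$. On segment $k$, the scheme of [1] proceeds as follows.

1. **Pilot run.** Run (2) at $\vartheta=\hat\theta^{(k-1)}$, with
$$P_t=\varepsilon^{-2}\operatorname{Cov}_{\rm ens}(Z_t^f),\qquad W_t=(H_tP_tH_t^\top+R_t)^{-1},\qquad K_t=P_tH_t^\top W_t.$$
2. **Candidate runs.** Keep $K_t$ and $W_t$ fixed. For each $\theta$, run (2) from the same initial ensemble and put
$$\nu_t(\theta)=Y_t-H_t\mathbb E_{\rm ens}Z_t^f,\qquad \ell_t(\theta)=\nu_t(\theta)^\top W_t\nu_t(\theta).$$
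3. **Update.** Let $\hat\theta^{(k)}$ minimize $L_k(\theta)=\sum_{t\in\mathcal T_k}\ell_t(\theta)$ over $\Theta$. Pass the final ensemble of that candidate run to the next segment.

Our loss is $\varepsilon^2$ times that of [1]. We assume exact minimization, so the results concern the target of their Bayesian optimization step.

### 3.2 | Restart decomposition

The error is governed by the scores $S_t=-\frac12\nabla\ell_t(\theta^*)$. For $s<t$, let $S_t^s$ be the score obtained when all members of both runs are reset to the true state $X_s$ at time $s$. Put $S_t^t=0$. Then

$$S_t^u=\sum_{s=u}^{t-1}\Delta_{t,s},\qquad \Delta_{t,s}=S_t^s-S_t^{s+1}. \tag{3}$$

These restarts are used only in the analysis.

Let $n=t-s$, and take $\rho_1>\rho$ and $\Lambda_1>\Lambda$. Forgetting makes $\Delta_{t,s}$ of size $\varepsilon\rho_1^n$. Given $X_s$, its mean is holomorphic in $\varepsilon$ on a disc of radius of order $\Lambda_1^{-n}$. When $\vartheta=\theta^*$, this mean vanishes to order $r$ at zero. The Schwarz lemma then gives

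$$\|\mathbb E(\Delta_{t,s}\mid\mathcal F_s)\|\le C\varepsilon\rho_1^n\min\{1,\varepsilon\Lambda_1^n\}^{r-1}. \tag{4}$$

Short lags contribute $\varepsilon^r$. Lags near the predictability horizon $\log(1/\varepsilon)/\log\Lambda$ contribute about $\varepsilon^{1+\gamma}$. The SM proves each of these steps.

### 3.3 | Theoretical properties

Write $\mathcal E_k=(\mathbb E\|\hat\theta^{(k)}-\theta^*\|^2)^{1/2}$.

**Theorem 2.** *Assume A1–A5, and let $1<\beta\le r$ satisfy $\rho\Lambda^{\beta-1}<1$. There are positive constants $\varepsilon_0,\delta_*,L_0,C$, depending only on $\beta$, the dimensions and the constants in A1–A5, with the following property. If $\varepsilon\le\varepsilon_0$, $\operatorname{diam}\Theta\le\delta_*$ and $L\ge L_0$, then*

$$\mathcal E_1\le C\Big(\frac{\varepsilon}{\sqrt L}+\varepsilon^{\min(\beta,2)}\Big),\qquad \mathcal E_k\le C\Big(\frac{\varepsilon}{\sqrt L}+\varepsilon^{\beta}\Big)\quad\text{for all }k\ge2.$$

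The size of $\Theta$ does not shrink with $\varepsilon$ or $L$. The next theorem gives confidence intervals while the second term is negligible. Let $\hat U_k=(2L)^{-1}\nabla^2L_k(\hat\theta^{(k)})$.

**Theorem 3.** *Under the conditions of Theorem 2, fix $k\ge2$. Let $\varepsilon\to0$ and $L\to\infty$ with $L\varepsilon^{2\beta-2}\to0$. If $\hat U_k$ converges in probability to a nonrandom matrix $U$, then*

$$\varepsilon^{-1}\sqrt L\,(\hat\theta^{(k)}-\theta^*)\to\mathcal N_d(0,U^{-1})\quad\text{in distribution.}$$

For the converse, say that $\hat\theta^{(k)}$ has *floor* $B$ if

$$\mathcal E_k\ge c\Big(\frac\varepsilon{\sqrt L}+B\Big)\quad\text{and}\quad \mathbb P\big(|\hat\theta^{(k)}-\theta^*|\ge cB\big)\ge1-\frac{C\varepsilon^2}{LB^2}, \tag{5}$$

with $c,C>0$ independent of $\varepsilon$, $L$ and $k$.

**Theorem 4.** *The following hold with $d=1$, any fixed short interval $\Theta$ about $\theta^*$, and all small $\varepsilon$.*

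*(a) For each $r\in\{3,4\}$ there is a time-invariant polynomial model, with symmetric noise if $r=4$, in which $\hat\theta^{(k)}$ has floor $\varepsilon^r$ for all $k\ge1$ and $L\ge4$. It satisfies A1–A5 with $\Lambda=1$ and any $\rho$.*

*(b) For each $0<\rho<1<\Lambda$ there are periodic models with symmetric noise in which $\hat\theta^{(k)}$ has floor $\varepsilon^{1+\gamma}/\log(1/\varepsilon)$ for all $k\ge1$ and $L\ge C\log(1/\varepsilon)$. The period depends on $\varepsilon$, but A1–A5 hold with constants that do not.*

*(c) There is a time-invariant polynomial model with symmetric noise, satisfying A1–A5 with $\Lambda=1$ and any $\rho$, in which $\hat\theta^{(1)}$ has floor $\varepsilon^2$ for $L\ge4$ and each fixed $\hat\theta^{(0)}\ne\theta^*$.*

*In (a) and (b), the gains and weights do not depend on the pilot parameter.*

Thus two segments suffice to reach the worst-case exponent $\beta^*=\min(r,1+\gamma)$, and one segment in general does not. When $LB^2/\varepsilon^2\to\infty$, (5) shows that intervals of width $O(\varepsilon/\sqrt L)$ about the estimate have coverage tending to zero.

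**Remark.** In (a) and (b), recomputing the gains for every candidate gives the same estimator. So does maximizing the Gaussian EnKF likelihood, since its log-determinant term does not depend on $\theta$. Neither of these more expensive methods can improve the worst-case exponent. The examples violate Assumption S2 of [1], so they do not contradict the theorems there.

## 4 | WORKED EXAMPLES

In each example the last coordinate is observed with noise and does not feed back into the dynamics. The artificial errors have the same laws as the true ones. The loss is quadratic in $\theta$, and for small $\varepsilon$,

$$\hat\theta^{(k)}-\theta^*=\frac{\sum_{t\in\mathcal T_k}S_t}{\sum_{t\in\mathcal T_k}a_t},\qquad c\le a_t\le C. \tag{6}$$

Here $a_t$ is the weight of the last sensor times the squared sensitivity of its forecast. We compute the means of the scores below. The SM checks A1–A5 and deduces (5).

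### 4.1 | The floors $\varepsilon^3$ and $\varepsilon^4$

Take $X_0=0$, $\theta^*=0$ and

$$\mathcal M(x,\theta)=\big(0,\ x_1,\ x_1^2,\ \theta+\phi(x_2,x_3)\big),\qquad \eta_t=(\xi_t,0,0,0).$$

Observe $x_2$ and $x_4$. Let $\xi_t,e_{t,1},e_{t,2}$ be independent copies of a bounded centered variable $\xi$ with variance one.

By induction, the blocks $\{1\},\{2,3\},\{4\}$ of a forecast member depend on disjoint sets of artificial errors. The gain is therefore block diagonal and $W_t$ is diagonal. Neither depends on the parameter, which only translates $x_4$. For $t\ge2$ the gain on $x_2$ is $1/2$, so

$$Z^a_{t,2}=\varepsilon G_t,\qquad G_t=\tfrac12(\xi_{t-1}+e_{t,1}+\bar\xi_{t-1}+\bar e_{t,1}).$$

The score is $S_t=a_t(\varepsilon e_{t,2}+h_{t-1})$, where

$$h_t=\phi(X_{t,2},X_{t,3})-\mathbb E_{\rm ens}\phi(Z^a_{t,2},Z^a_{t,3}),\qquad a_{t+1}^{-1}=1+\varepsilon^{-2}\operatorname{Var}_{\rm ens}\phi(Z^a_{t,2},Z^a_{t,3}),$$

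and $h_0=h_1=0$.

*Skewed noise.* Take $\phi=x_2^3$ and $\mathbb E\xi^3\ne0$. Since $\mathbb EG_t^3=\frac12\mathbb E\xi^3$ and $a_t=1+O(\varepsilon^4)$,

$$\mathbb ES_t=\tfrac12\varepsilon^3\,\mathbb E\xi^3+O(\varepsilon^7),\qquad t\ge3.$$

*Symmetric noise.* Take $\phi=(x_3-x_2^2)^2$, which vanishes on the true trajectory. Symmetry makes the gain on $x_3$ zero, so $Z^a_{t,3}=\varepsilon^2\bar\xi_{t-1}^2$. The linear analysis step therefore breaks the constraint $x_3=x_2^2$, and

$$\mathbb ES_t=-\varepsilon^4\,\mathbb E(\bar\xi_1^2-G_2^2)^2+O(\varepsilon^{10}),\qquad t\ge3.$$

For random signs, the expectation on the right equals $3/2$.

This last effect also occurs with Gaussian noise. The same formulas for $S_t$ and $a_t$ apply, and the expectation equals $3$. By the law of large numbers and dominated convergence, the limit of $\hat\theta^{(k)}$ as $L\to\infty$ is $\theta^*-(3+o(1))\varepsilon^4$.

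### 4.2 | The floor caused by instability

Let $N=1+\lfloor\log(1/\varepsilon)/\log\Lambda\rfloor$, so that $\tau=\varepsilon\Lambda^{N-1}\in(1/\Lambda,1]$. Take $X_0=0$ and $\theta^*=0$. At the *reset times* $t\equiv1\pmod N$, let

$$\mathcal M_t(x,\theta)=\big(0,\ 0,\ \theta(2+\sin x_1)+x_2\big),\qquad\eta_t=(\xi_t+2\chi_t,\ \xi_t,\ 0).$$

At all other times, let

$$\mathcal M_t(x,\theta)=(\Lambda x_1,\ \rho x_2,\ \theta),\qquad\eta_t=(\xi_t,0,0).$$

Observe $x_1$ exactly and $x_3$ with error $\varepsilon e_{t,2}$. All of $\xi_t,\chi_t,e_{t,2}$ are independent random signs.

Every analysis member has the true value of $x_1$. At a reset time $s$, the filter sees $V=\xi_s+2\chi_s$ and estimates $\xi_s$ by $V/5$. With $U=\xi_s-V/5$, the pair $(V,U)$ is uniform on

$$\pm(3,\ 2/5),\qquad\pm(1,\ -6/5).$$

Its two entries are uncorrelated but dependent. Until the next reset, $x_2$ is uncorrelated with the observed forecast coordinates and receives no correction. At time $s+N-1$, the true $x_2$ minus its ensemble mean is thus $\varepsilon\rho^{N-1}U$, while

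$$X_{s+N-1,1}=\tau V+\tau\sum_{i=1}^{N-1}\Lambda^{-i}\xi_{s+i}.$$

At time $s+N$ the weight of the last sensor is $\omega=(1+\frac45\rho^{2N-2})^{-1}\ge\frac12$, and

$$S_{s+N}=\omega\varepsilon\,(2+\sin X_{s+N-1,1})\,(e_{s+N,2}+\rho^{N-1}U).$$

Since $\mathbb E(U\sin\tau V)=\frac15(\sin3\tau-3\sin\tau)=-\frac45\sin^3\tau$,

$$\mathbb ES_{s+N}=-\tfrac45\,\omega\varepsilon\rho^{N-1}\sin^3\tau\prod_{i=1}^{N-1}\cos(\tau\Lambda^{-i})\le-c\,\varepsilon^{1+\gamma}.$$

Here we used $\rho^{N-1}\ge\varepsilon^\gamma$ and $\prod_{i\ge1}\cos\Lambda^{-i}>0$. All other scores are constant multiples of $\varepsilon e_{t,2}$. A segment of length $L\ge4N$ contains at least $L/(2N)$ reset times after time 1. Its average score therefore has mean at most $-c\,\varepsilon^{1+\gamma}/N$.

### 4.3 | The first segment

Take $X_0=0$, $\theta^*=1$, $\eta_t=(\xi_t,0,0)$ and

$$\mathcal M(x,\theta)=\big(0,\ \theta x_1,\ \theta(1+x_2)\big).$$

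Observe $x_2$ and $x_3$, with all errors independent random signs. For $t\ge2$, the pilot gain on $x_2$ is $g=\vartheta^2/(1+\vartheta^2)$. For $t\ge3$, the candidate forecast of $x_3$ is $\theta(1+gY_{t-1,1})$, with weight $\omega=(1+\vartheta^2g)^{-1}$. Hence

$$S_t=\omega(1+gY_{t-1,1})(\varepsilon e_{t,2}+\varepsilon\xi_{t-2}-gY_{t-1,1}),\qquad \mathbb ES_t=\omega g(1-2g)\varepsilon^2.$$

The mean is nonzero for every positive $\vartheta\ne1$. For $t=1,2$, the score is $\varepsilon e_{t,2}$.

## 5 | CONCLUSION AND DISCUSSION

Under A1–A5, frozen-gain estimation near the true parameter has a sharp worst-case bias exponent. Nonlinearity limits it to four, skewed noise to three, and dynamical instability to $1+\gamma$. One update of the gains reaches this exponent, and further recomputation does not raise it.

The upper bounds assume an infinite ensemble, bounded noise and a small parameter set. They do not cover Gaussian noise, although the $\varepsilon^4$ obstruction does. The exponent $1+\gamma$ is sharp over time-varying models, and a fixed autonomous chaotic model may do better. The lower bounds concern the filter-based estimators above rather than all estimators. In the symmetric example of Section 4.1, for instance, the sample mean of the last sensor is unbiased. Finite ensembles and the Gaussian exponent in unstable models remain to be treated.

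## References

[1] Sun Y, Chen SX, Qiu Y. Sequential machine learning for data assimilation with parameter estimation via hierarchical Bayesian optimization. Manuscript.

[2] Evensen G. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. Journal of Geophysical Research 1994;99(C5):10143–10162.

[3] Burgers G, van Leeuwen PJ, Evensen G. Analysis scheme in the ensemble Kalman filter. Monthly Weather Review 1998;126:1719–1724.

[4] Ahn KW, Chan KS. Approximate conditional least squares estimation of a nonlinear state-space model via an unscented Kalman filter. Computational Statistics and Data Analysis 2014;69.

[5] Lunderman S, Morzfeld M, Posselt DJ. Using global Bayesian optimization in ensemble data assimilation: parameter estimation, tuning localization and inflation, or all of the above. Tellus A 2021;73(1):1–16.

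[6] Le Gland F, Monbet V, Tran VD. Large sample asymptotics for the ensemble Kalman filter. In: The Oxford Handbook of Nonlinear Filtering. Oxford University Press; 2011.

[7] Ljung L. Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems. IEEE Transactions on Automatic Control 1979;24(1):36–50.

[8] Chen Y, Sanz-Alonso D, Willett R. Autodifferentiable ensemble Kalman filters. SIAM Journal on Mathematics of Data Science 2022;4(2):801–833.

[9] Picard J. Efficiency of the extended Kalman filter for nonlinear systems with small noise. SIAM Journal on Applied Mathematics 1991;51(3):843–885.

[10] Carrillo JA, Hoffmann F, Stuart AM, Vaes U. The mean-field ensemble Kalman filter: near-Gaussian setting. SIAM Journal on Numerical Analysis 2024;62(6).

[11] Sanz-Alonso D, Waniorek N. Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems. arXiv:2412.14318; 2024.

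[12] Bach E. Analysis increments for model bias diagnosis and correction: theoretical foundations. arXiv:2611.11162; 2026.

[13] McLeish DL. A maximal inequality and dependent strong laws. Annals of Probability 1975;3(5):829–839.

[14] Hirsch MW, Pugh CC, Shub M. Invariant Manifolds. Springer; 1977.

[15] Hunt BR, Ott E, Yorke JA. Differentiable generalized synchronization of chaos. Physical Review E 1997;55:4029–4034.

[16] Anderson BDO, Moore JB. Optimal Filtering. Prentice-Hall; 1979.

[17] Hall P, Heyde CC. Martingale Limit Theory and Its Application. Academic Press; 1980.

## SUPPLEMENTARY MATERIAL

In S.1–S.4, fix $\rho_1\in(\rho,1)$ and $\Lambda_1>\Lambda$ with $\kappa:=\rho_1\Lambda_1^{\beta-1}<1$. Put $\beta_2=\min(\beta,2)$. Constants $c,C$ may change from line to line and do not depend on time, $\varepsilon$, $L$ or $k$. Transposition never includes complex conjugation.

### S.1 | Forgetting in a complex neighborhood

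Write a pilot analysis member as $X_t+D_t+\varepsilon\zeta_t$, where $D_t$ is the error of the ensemble mean and $\mathbb E_{\rm ens}\zeta_t=0$. Equations (1) and (2) become

$$\begin{aligned}
\Gamma&=\int_0^1\partial_x\mathcal M_t(X_{t-1}+D_{t-1}+z\varepsilon\zeta_{t-1},\vartheta)\,\zeta_{t-1}\,dz,\\
D^f&=\mathcal M_t(X_{t-1}+D_{t-1},\vartheta)-\mathcal M_t(X_{t-1},\theta^*)+\varepsilon\mathbb E_{\rm ens}\Gamma-\varepsilon\eta_t,\\
\zeta^f&=\Gamma-\mathbb E_{\rm ens}\Gamma+\bar\eta_t,\qquad P_t=\mathbb E_{\rm ens}\zeta^f\zeta^{f\top},\\
D_t&=D^f+K_t(\varepsilon e_t-H_tD^f),\qquad \zeta_t=\zeta^f+K_t(\bar e_t-H_t\zeta^f).
\end{aligned}\tag{S1}$$

The candidate variables $(\tilde D_t,\tilde\zeta_t)$ obey the same equations, with $\theta$ in place of $\vartheta$ and with the pilot gain. The innovation is $\nu_t=\varepsilon e_t-H_t\tilde D^f$.

We regard (S1) as a recursion for $w_t=(D_t,\zeta_t,\tilde D_t,\tilde\zeta_t)$. The *inputs* $(X_{t-1},\varepsilon,\theta,\vartheta)$ are treated as free complex variables, and $\eta_t,e_t$ as fixed bounded vectors. The spreads lie in the Banach space of centered, bounded, complex functions of the artificial errors up to time $t$, with the supremum norm. The norm of $w_t$ is the largest of its four component norms.

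For a path $(x_t)_{t\ge s}$, the *reference solution* $w^{[s]}$ has inputs $(x_{t-1},0,\theta^*,\theta^*)$ and $w_s=0$. Its gains are those of A4. It has $D_t=\tilde D_t=0$ and

$$\zeta_t=\tilde\zeta_t=F_t\zeta_{t-1}+(I-K_tH_t)\bar\eta_t+K_t\bar e_t, \tag{S2}$$

so it is bounded. By A1 and A2, the step $w_{t-1}\mapsto w_t$ and the loss $\ell_t$ are bounded and holomorphic on balls of fixed radius about the reference states and inputs. Cauchy estimates bound their derivatives on smaller balls.

**Lemma S1.** *There is $\delta_1>0$ with the following property. Let $u\ge s$, let $\|w_u-w_u^{[s]}\|\le\delta_1$, and let all inputs lie within $\delta\le\delta_1$ of the reference inputs. Then the solution exists for $t\ge u$ and is holomorphic in $w_u$ and the inputs. Moreover:*

*(i) $\|w_t-w_t^{[s]}\|\le C(\rho_1^{t-u}\|w_u-w_u^{[s]}\|+\delta)$.*

*(ii) Two such solutions with the same inputs satisfy $\|w_t-w_t^\sharp\|\le C\rho_1^{t-u}\|w_u-w_u^\sharp\|$.*

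*(iii) If $w^\sharp$ has the same inputs and $w_u^\sharp=0$, then $\|w_t-w_t^\sharp\|\le C\rho_1^{t-u}$.*

*Proof.* Linearize in $w$ at the reference, and denote variations by dots. The analysis covariance satisfies

$$\Sigma_t:=\mathbb E_{\rm ens}\zeta_t\zeta_t^\top=(I-K_tH_t)P_t(I-K_tH_t)^\top+K_tR_tK_t^\top.$$

The derivative of the right side in $K_t$ vanishes at the Kalman gain. Since also $\varepsilon=0$ and $D^f=0$ at the reference,

$$\begin{aligned}
\dot D_t&=F_t\dot D_{t-1},\\
\dot\Sigma_t&=F_t\dot\Sigma_{t-1}F_t^\top+O(\|\dot D_{t-1}\|),\\
\dot\zeta_t&=F_t\dot\zeta_{t-1}+O(\|\dot D_{t-1}\|+\|\dot\Sigma_{t-1}\|).
\end{aligned}$$

The variation of $\tilde D$ obeys the first equation. That of $\tilde\zeta$ obeys the third, with an extra term bounded by the variation of $\tilde D$. Solving in this order and using A4, a unit variation has size at most $C(n+1)\rho^n$ after $n$ steps. Products of $n$ consecutive linearized maps are therefore bounded by $C\mu^n$, for a fixed $\mu\in(\rho,\rho_1)$.

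We use the following fact, obtained by expanding a product.

> (P) If all products of $n$ consecutive operators $T_t$ have norm at most $C\mu^n$, and $\|T_t^\sharp-T_t\|\le b$, then the corresponding products of the $T_t^\sharp$ have norm at most $C(\mu+Cb)^n$.

By the mean value formula, $w_t-w_t^{[s]}=T_t^\sharp(w_{t-1}-w_{t-1}^{[s]})+O(\delta)$, where $T_t^\sharp$ is an averaged derivative. While the solution stays in a sufficiently small fixed ball, (P) applies with $\mu+Cb\le\rho_1$ and gives (i). For small $\delta_1$, (i) keeps the solution in that ball, so it holds for all $t$ by induction. Applying the same argument to the difference of two solutions gives (ii).

For (iii), first compare the references $w^{[s]}$ and $w^{[u]}$. Two Kalman analysis steps satisfy

$$\Sigma-\Sigma^\sharp=(I-KH)(P-P^\sharp)(I-K^\sharp H)^\top,$$

as follows from $\Sigma=(I-KH)P$ and $\Sigma H^\top=KR$. By A4, the covariances and gains of the two references differ by $O(\rho^{2(t-u)})$. By (S2), the references themselves differ by $O(\rho^{t-u})$.

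By (i), $w^\sharp$ stays within $C\delta$ of $w^{[u]}$. After reducing $\delta_1$, both $w$ and $w^\sharp$ therefore lie, after a fixed number of steps, in the ball about $w^{[s]}$ where (ii) was proved. Before that time both are bounded. This proves (iii). ∎

Since $\ell_t$ is Lipschitz in $w_{t-1}$, parts (ii) and (iii) also bound differences of losses. Cauchy estimates extend these bounds to derivatives in $\theta$. We reduce the radii by fixed factors when needed.

Suppose that $\varepsilon=0$, $\theta=\theta^*$ and $\tilde D$ starts at zero. Then (S1) gives $\nu_t=0$ for all later $t$, whatever the other inputs are, so the scores vanish. Part (iii) and the Schwarz lemma in $\varepsilon$ now give

$$\|\Delta_{t,s}\|\le C|\varepsilon|\rho_1^{t-s},\qquad\|S_t^s\|\le C|\varepsilon| \tag{S3}$$

for all complex inputs in a fixed neighborhood of the reference inputs.

For a general initial state as in Lemma S1, replace $\tilde D_u$ by zero, at a cost controlled by (ii). The same vanishing argument yields

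$$\|S_t-S_t^u\|\le C\rho_1^{t-u}\big(|\varepsilon|+\|\tilde D_u\|\big),\qquad \|\tilde D_t\|\le C\big(\rho_1^{t-u}\|\tilde D_u\|+|\varepsilon|+\|\theta-\theta^*\|\big). \tag{S4}$$

### S.2 | Cancellation in the mean score

Fix $X_s=x\in\mathcal X$ and $n=t-s\ge1$. Generate the later states by (1) with complex $\varepsilon$, and let $(x_i)$ be the noise-free path from $x$. By A3, (P) and induction,

$$\|X_i-x_i\|\le C|\varepsilon|\Lambda_1^{i-s}\quad(s\le i\le t)\qquad\text{if }|\varepsilon|\le\varepsilon_n:=c\Lambda_1^{-n}.$$

For small $c$, Lemma S1 applies. Thus $S_t^s$, $S_t^{s+1}$ and their means are holomorphic on this disc, and (S3) holds there.

**Lemma S2.** *The mean of $S_t^s$ given $X_s=x$ vanishes at $\varepsilon=0$ to order at least 2 for every complex $\vartheta$ near $\theta^*$. For $\vartheta=\theta^*$, it vanishes to order at least $r$.*

*Proof.* Superscripts $(j)$ denote coefficients of $\varepsilon^j$. Let $m_i^f,m_i^a$ be the candidate means. Then $S_t^s=g_t\nu_t$, where

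$$g_t=\psi_t^\top H_t^\top W_t,\qquad\psi_t=\partial_\theta m_t^f\big|_{\theta^*}.$$

For any $\vartheta$, the coefficients $g_t^{(0)}$ and $K_i^{(0)}$ are nonrandom, and $\nu_i^{(0)}=0$. By (S1), $\nu_t^{(1)}$ is linear in the centered true errors. This proves the first claim.

Now let $\vartheta=\theta^*$, so that the pilot run equals the candidate run at $\theta^*$. The first-order coefficients $X^{(1)},Y^{(1)}$ follow the tangent-linear model. The coefficients $m^{f(1)},m^{a(1)}$ are its Kalman predictors. These are the best linear predictors for any noise laws with the given covariances [16]. Hence $\nu_i^{(1)}$ is orthogonal to all affine functions of the earlier $Y^{(1)}$, and

$$\mathbb E\,X_i^{(1)}X_i^{(1)\top}=\mathbb E\,m_i^{a(1)}m_i^{a(1)\top}+\Sigma_i^{(0)}. \tag{S5}$$

Both $K_i$ and $g_i$ are holomorphic functions of $\varepsilon$ and of the observations before time $i$. Their first-order coefficients are therefore affine in the earlier $Y^{(1)}$, and

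$$\mathbb E\,K_i^{(1)}\nu_i^{(1)}=0,\qquad\mathbb E\,g_i^{(1)}\nu_i^{(1)}=0. \tag{S6}$$

Put $b_i^f=m_i^{f(2)}-X_i^{(2)}$ and $b_i^a=m_i^{a(2)}-X_i^{(2)}$. Expanding (1) and (2) gives

$$\begin{aligned}
b_{i+1}^f&=A_{i+1}b_i^a+\tfrac12\,\partial_x^2\mathcal M_{i+1}(x_i,\theta^*):\big(m_i^{a(1)}m_i^{a(1)\top}+\Sigma_i^{(0)}-X_i^{(1)}X_i^{(1)\top}\big),\\
b_i^a&=(I-K_i^{(0)}H_i)b_i^f+K_i^{(1)}\nu_i^{(1)},
\end{aligned}$$

where the colon contracts the two state indices. Since $b_s^a=0$, equations (S5) and (S6) give $\mathbb Eb_i^f=0$ by induction. Therefore $\mathbb E\nu_t^{(2)}=-H_t\mathbb Eb_t^f=0$. The second-order coefficient of the mean score, $g_t^{(0)}\mathbb E\nu_t^{(2)}+\mathbb Eg_t^{(1)}\nu_t^{(1)}$, vanishes.

Finally, changing the signs of $\varepsilon$ and of all true and artificial errors leaves the score unchanged. For symmetric errors the mean is thus even in $\varepsilon$, and its cubic coefficient vanishes too. ∎

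**Lemma S3.** *For small real $\varepsilon>0$ and any $\mathcal F_s$-measurable $\vartheta$ near $\theta^*$,*

$$\|\mathbb E(\Delta_{t,s}\mid\mathcal F_s)\|\le C\kappa^{t-s}\big(\varepsilon^\beta+\varepsilon^{\beta_2}\|\vartheta-\theta^*\|\big).$$

*Proof.* Let $f(\varepsilon,\vartheta)=\mathbb E(\Delta_{t,s}\mid X_s=x)$. Take $j=r$ if $\vartheta=\theta^*$, and $j=2$ otherwise.

For fixed $n$, Lemma S2 and the Schwarz lemma bound the mean of a restarted score by $C_n|\varepsilon|^j$, uniformly in its starting point. For small real $\varepsilon$, apply this to $S_t^s$, and to $S_t^{s+1}$ after conditioning on $X_{s+1}$. It follows that $f$ vanishes to order $j$ at zero.

By (S3), $\|f/\varepsilon\|\le C\rho_1^n$ on the disc $|\varepsilon|\le\varepsilon_n$. The same bound holds for all small real $\varepsilon$, because the true trajectory is then itself a path. The Schwarz lemma gives

$$\|f(\varepsilon,\vartheta)\|\le C\varepsilon\rho_1^n\min\{1,\varepsilon/\varepsilon_n\}^{j-1},$$

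which includes (4). Since $\min(1,z)^{j-1}\le z^a$ for $0\le a\le j-1$,

$$\|f(\varepsilon,\theta^*)\|\le C\kappa^n\varepsilon^\beta,\qquad\|f(\varepsilon,\vartheta)\|\le C\kappa^n\varepsilon^{\beta_2}.$$

The second bound holds on a complex ball in $\vartheta$. A Cauchy estimate then bounds the Lipschitz constant in $\vartheta$ by $C\kappa^n\varepsilon^{\beta_2}$, which proves the lemma. ∎

### S.3 | Proof of Theorem 2

Use the reference $w^{[0]}$ along the true trajectory. Let $u=(k-1)L$ and $\delta=\varepsilon_0+\delta_*$.

*Step 1: convexity.* By Lemma S1, $\nabla^2\ell_t$ is Lipschitz in $(w_u,\varepsilon,\theta,\vartheta)$, uniformly in $t>u$. At the reference it equals $2\psi_t^\top H_t^\top W_tH_t\psi_t$. There $W_t\succeq cI$, and within the segment

$$\psi_t=A_t\psi_{t-1}+J_t-A_tK_{t-1}H_{t-1}\psi_{t-1}.$$

Fix $a\in\mathbb R^d$ and a window of $n_0$ times. Let $v_t$ solve the recursion in A5 with the same first value as $\psi_ta$. Then $\|v_t-\psi_ta\|\le C\max_i\|H_i\psi_ia\|$, with the maximum taken over the window. Hence A5 gives $\sum_t\|H_t\psi_ta\|^2\ge c\|a\|^2$ on each window.

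If $L\ge n_0$ and both $\delta$ and $\|w_u-w_u^{[0]}\|$ are small, it follows that $\nabla^2L_k\succeq cLI$ on $\Theta$. The minimizer is then unique, and

$$\|\hat\theta^{(k)}-\theta^*\|\le\frac CL\Big\|\sum_{t\in\mathcal T_k}S_t\Big\|. \tag{S7}$$

*Step 2: passage between segments.* Equations (S3), (S4) and (S7) give

$$\|\hat\theta^{(k)}-\theta^*\|\le C\big(\varepsilon+\|\tilde D_u\|/L\big),\qquad\|\tilde D_{u+L}\|\le C\varepsilon+C(\rho_1^L+L^{-1})\|\tilde D_u\|.$$

By Lemma S1(i), the distance from the reference at time $u+L$ is at most $C\rho_1^L\|w_u-w_u^{[0]}\|+C\delta$. Copying the candidate ensemble into the next pilot does not increase this distance.

Choose $L_0$ so that the coefficients of $\|\tilde D_u\|$ and $\|w_u-w_u^{[0]}\|$ in these two recursions are at most $1/2$. Then choose $\delta$ small. Starting from $w_0=0$, induction shows that Step 1 applies on every segment. It also shows that, almost surely,

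$$\|\tilde D_u\|\le C\varepsilon,\qquad\|\hat\theta^{(k)}-\theta^*\|\le C\varepsilon\qquad(k\ge1). \tag{S8}$$

*Step 3: the sum of scores.* By (S4) and (S8), $\|\sum_t(S_t-S_t^u)\|\le C\varepsilon$. Expand $S_t^u$ by (3), and put

$$\Delta_{t,s}^\circ=\Delta_{t,s}-\mathbb E(\Delta_{t,s}\mid\mathcal F_s).$$

For a fixed lag $n$, the variables $\Delta^\circ_{t,t-n}$ are orthogonal when their times differ by at least $n$. By (S3), any sum of $M$ of them has $L^2$ norm at most

$$C\varepsilon\rho_1^n\sqrt{nM}. \tag{S9}$$

Taking $M\le L$ and summing over $n$ gives $C\varepsilon\sqrt L$.

The pilot value $\hat\theta^{(k-1)}$ is $\mathcal F_u$-measurable. By Lemma S3, the norms of the conditional means sum to at most

$$CL\big(\varepsilon^\beta+\varepsilon^{\beta_2}\|\hat\theta^{(k-1)}-\theta^*\|\big). \tag{S10}$$

Substituting in (S7),

$$\mathcal E_k\le C\big(\varepsilon/\sqrt L+\varepsilon^\beta+\varepsilon^{\beta_2}\mathcal E_{k-1}\big).$$

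Since $\mathcal E_{k-1}\le\delta_*$, this gives $\mathcal E_k\le C(\varepsilon/\sqrt L+\varepsilon^{\beta_2})$ for all $k\ge1$. Inserting that bound once more, and using $2\beta_2\ge\beta$, proves the claim for $k\ge2$. ∎

### S.4 | Proof of Theorem 3

By (S8), the minimizer is interior for small $\varepsilon$. The third derivatives of $\ell_t$ are bounded, so

$$\{\hat U_k+O(\varepsilon)\}(\hat\theta^{(k)}-\theta^*)=L^{-1}\sum_tS_t.$$

Step 1 above gives $U\succ0$. It remains to show that $(\varepsilon\sqrt L)^{-1}\sum_tS_t\to\mathcal N_d(0,U)$. By Theorem 2 and $L\varepsilon^{2\beta-2}\to0$, the quantity (S10) is $o(\varepsilon\sqrt L)$ in $L^2$.

Cut the segment into blocks of length $m$, the last possibly shorter. Let $\sigma(t)$ be the time just before the block containing $t$. Then

$$S_t^u-S_t^{\sigma(t)}=\sum_{u\le s<\sigma(t)}\Delta_{t,s}.$$

At lag $n$, at most $n(L/m+1)$ times contribute. By (S4), (S9) and (S10),

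$$\Big\|\sum_t\big(S_t-S_t^{\sigma(t)}\big)\Big\|_{L^2}\le C\varepsilon\sqrt{L/m+1}+o(\varepsilon\sqrt L).$$

Let $V_i$ be the sum of $\varepsilon^{-1}S_t^{\sigma(t)}$ over block $i$. Subtract from each $V_i$ its conditional mean at the start of the block. By (3) and (S10), the subtracted terms total $o(\sqrt L)$ in $L^2$. The remaining terms are martingale differences bounded by $Cm$.

Since $k\ge2$, (S8) gives $\|\vartheta-\theta^*\|\le C\varepsilon$. The expansion of S.2 therefore yields

$$V_i=\sum_{t\in\text{block }i}g_t^{(0)}\nu_t^{(1)}+O(C_m\varepsilon),$$

where $C_m$ depends only on $m$ and the fixed constants. The linear Kalman innovations $\nu_t^{(1)}$ are uncorrelated, with covariances $(W_t^{(0)})^{-1}$. The conditional covariance of $V_i$ is thus

$$\sum_{t\in\text{block }i}\psi_t^{(0)\top}H_t^\top W_t^{(0)}H_t\psi_t^{(0)}+O(C_m\varepsilon).$$

Up to $O(C_m\varepsilon)$, this is half the Hessian of the restarted block loss. By Lemma S1(iii), that Hessian differs from the Hessian of the actual block loss by $O(1)$. The sum of the conditional covariances, divided by $L$, is therefore $\hat U_k+O(m^{-1}+L^{-1}+C_m\varepsilon)$.

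Let $m\to\infty$ slowly enough that $m/\sqrt L\to0$ and $C_m\varepsilon\to0$. A martingale array with uniformly vanishing increments, whose conditional variances converge in probability to a constant, is asymptotically normal with that variance [17, Section 3.2]. Applying this to each linear combination of the coordinates completes the proof. ∎

### S.5 | Proof of Theorem 4

*Assumptions for Sections 4.1 and 4.3.* A1 is immediate. Each coordinate of $\mathcal M$ depends only on earlier coordinates, so an invariant compact box $\mathcal X$ can be chosen one coordinate at a time. This gives A2. In Section 4.3, take $\delta_0=1/4$, $|x_1|\le1/4$ and $|x_2|\le1/2$.

Each model has three blocks, and $A_t$ maps each block only into the next. By induction, the Kalman covariances and gains are block diagonal. Every product of three consecutive $A_t$, or of three consecutive $F_t$, is therefore zero. The Kalman covariances are bounded by the unconditional covariances of the tangent model, which are bounded. This gives A3 with $\Lambda=1$ and A4 with any $\rho$.

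For A5 in Section 4.1, the last coordinate of $v_t$ equals $a$ after three steps. In Section 4.3,

$$(1+x_{t-1,2})\,a=v_{t,3}-v_{t-1,2},$$

and both terms on the right are observed.

*Assumptions for Section 4.2.* Take $\mathcal X=\mathbb R^3$. Then A2 and A3 are immediate, and A1 holds because $H_tQ_tH_t^\top+R_t\succeq I$.

From any starting time, the matrix $I-K_tH_t$ sets the first coordinate to zero and multiplies the third by a number in $[0,1]$. It replaces $x_2$ by $x_2-x_1/5$ at resets, and leaves $x_2$ unchanged otherwise. The model multiplies $x_2$ by $\rho$ until the next reset. It then passes $x_2$ to $x_3$, where it disappears one step later. Thus the covariances are bounded, and A4 holds with a constant independent of $N$.

At non-reset times, $v_{t,3}=a$. Since $N\ge2$ for small $\varepsilon$, A5 holds with $n_0=3$.

*The floors.* In each example, distinct scores depend on disjoint sets of true errors, so they are independent. They are bounded by $C\varepsilon$. In particular, the unconstrained minimizer lies in $\Theta$ for small $\varepsilon$, which justifies (6).

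The error $\varepsilon e_{t,2}$ enters $S_t$ linearly, with a coefficient bounded away from zero, and is independent of everything else in $S_t$. Hence

$$cL\varepsilon^2\le\operatorname{Var}\Big(\sum_tS_t\Big)\le CL\varepsilon^2.$$

Section 4 showed that $|\mathbb E\sum_tS_t|\ge cLB$ for the stated values of $B$. Together with (6), these bounds give the first inequality in (5). Chebyshev's inequality gives the second. ∎

### S.6 | Proof of Lemma 1

A3 follows from the derivative bound in A2. A5 holds with $n_0=2$, since $J_ta=v_t-A_tv_{t-1}$.

With $H_t=I$, the analysis covariance is at most $R_t$, so $cI\preceq P_t\preceq CI$. For $\Phi_t=A_{t+1}(I-K_t)$, the covariance recursion gives

$$\Phi_tP_t\Phi_t^\top\preceq P_{t+1}-Q_{t+1}\preceq\rho^2P_{t+1}$$

for a fixed $\rho\in(0,1)$. Iterating, products of $n$ consecutive $\Phi_t$ have norm at most $C\rho^n$. Finally,

$$F_t\cdots F_{u+1}=(I-K_t)\Phi_{t-1}\cdots\Phi_{u+1}A_{u+1},$$

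which proves A4. ∎
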